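# Learning Horn Expressions without Evaluating Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algorithms that learn function-free Horn expressions from interpretations spend time $n^k$ testing their hypotheses on counter examples, where $n$ is the number of objects in an example and $k$ is the number of variables in a clause. Such a test is W[1]-hard. We ask whether a learner has to pay for it. For ordinary Horn expressions it does not: for every fixed arity, we learn $m$ clauses over a signature $P$ from equivalence and membership queries in time $k^{O(k)}\mathrm{poly}(m,|P|,n)$. The answer changes if the target may contain one further clause, $x\ne y\to neq(x,y)$, or if distinct variables must be bound to distinct objects. Under the randomised Exponential Time Hypothesis these classes have no proper learner whose running time is a function of $k$ times a polynomial. They do have such a learner when examples are clauses rather than interpretations. The algorithm uses direct products of negative examples with positive ones. The lower bound uses a sum-product inequality that holds in all models of a small Horn theory of the prime field.

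**Keywords:** exact learning, Horn expressions, direct products, fixed-parameter tractability, sum-product phenomenon

## 1. Introduction

We study the time needed to learn first-order Horn expressions in the query model of Angluin (1988). The propositional problem was solved by Angluin, Frazier, and Pitt (1992) for examples that are interpretations, and by Frazier and Pitt (1993) for examples that are clauses. Khardon (1999) lifted both results to function-free expressions. He first treated the *unique substitution semantics*, in which distinct variables denote distinct objects. From this he derived algorithms for the normal semantics and for clauses with inequalities in their antecedents.

The number of queries these algorithms make is polynomial in the number $n$ of objects in the counter examples. Their running time, however, contains a factor $n^k$, because the learner must find which of its $k$-variable clauses a counter example falsifies. Khardon avoids this factor only in a mixed model, where counter examples are interpretations and membership queries are clauses. Later algorithms also match hypotheses against examples (Arias & Khardon, 2002), and the system LogAn-H includes several specialised procedures for the task (Arias, Khardon, & Maloberti, 2007). The cost looks unavoidable, since evaluating one clause on one interpretation is W[1]-hard in the parameter $k$ (Papadimitriou & Yannakakis, 1997).

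Yet a learner is only required to find the target, and it has an oracle that evaluates the target. This paper asks whether that oracle can relieve it of evaluating its own hypotheses. Call a learner *fixed-parameter tractable* (FPT) if its running time is a function of $k$ times a polynomial in the other parameters. We obtain the following answers.

| Target | From interpretations | From entailment |
|---|---|---|
| Horn expressions | FPT (Theorem 2) | FPT (Theorem 3) |
| Horn expressions with inequalities, or under unique substitutions | not FPT under randomised ETH (Theorem 4) | FPT (Theorem 3) |

To our knowledge, the best earlier bound in each of the four cases contains the factor $n^k$. The table separates the two semantics, and for unique substitutions it also separates the two kinds of examples.

The main positive result rests on a procedure that is polynomial even in $k$. Given a positive example and a set of candidate clauses, it discards every candidate that the example falsifies and keeps every candidate that the target implies. It may discard other candidates too, and this freedom is what makes the task easy.

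The closest earlier work concerns non-recursive rules. Reddy and Tadepalli (1997) learn Horn definitions, and ten Cate, Dalmau, and Kolaitis (2013) learn GAV schema mappings, by taking products and minimising them. Ten Cate, Funk, Jung, and Lutz (2024) show that unions of conjunctive queries are PAC learnable with membership queries and no oracle for evaluation. We take from this work the idea that minimised products grow towards a clause of the target. In those settings the learner can find out directly whether a rule is correct. In ours, a negative answer may be caused by any clause of a recursive target, and wrong rules have to be identified from positive examples.

The lower bound cannot follow from the hardness of evaluation alone, since evaluation is hard in both rows of the table. We need a target that hides the solution of a hard search problem although its membership queries are comparatively easy to answer. We build one from arithmetic modulo a prime. Its analysis adapts the sum-product theorem of Bourgain, Katz, and Tao (2004) to structures that satisfy only short Horn consequences of that arithmetic.

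Section 2 fixes notation and Section 3 explains the idea on examples. Section 4 gives the algorithm and Section 5 extends it. Section 6 proves the lower bound, and Section 7 discusses what remains open.

## 2. Preliminaries

### 2.1. Expressions and examples

A signature $P$ is a finite set of predicates whose arities lie between 1 and a constant $a$. The class $\mathcal H^k(P)$ consists of conjunctions of universally quantified function-free Horn clauses, each with at most $k\geq1$ variables. The consequent of a clause is an atom or False. In $\mathcal H^k(P,=)$ an antecedent may also contain inequalities $x\neq y$ between variables that occur in atoms of the clause. We omit $k$ when it is not bounded, and we put $\alpha=|P|k^a$.

Under the unique substitution semantics $\models_d$, only 1-1 substitutions are considered. This amounts to adding all inequalities to each clause. Conversely, an expression in $\mathcal H^k(P,=)$ with $m$ clauses has the same models as some expression in $\mathcal H^k(P)$ with at most $mk^k$ clauses has under $\models_d$ (Khardon, 1999, Lemma 10).

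An *interpretation* lists a finite non-empty domain of objects and the atoms that are true over it. A *sub-interpretation* is the restriction to a non-empty subset of the objects. For interpretations with the same domain, $\subseteq$ and $\cap$ refer to their sets of atoms. A *homomorphism* is a map of objects that sends true atoms to true atoms.

Fix a target $T\in\mathcal H^k(P,=)$ with $m$ clauses. A *violation* in $I$ is a clause of $T$ together with a substitution that makes it false in $I$. We call $I$ *negative* if it has a violation and *positive* otherwise. Sub-interpretations of positive interpretations are positive.

A negative interpretation is *critical* if all its proper sub-interpretations are positive. It then has at most $k$ objects. A critical sub-interpretation of a negative example is found by trying to delete each object in turn, with one membership query per object.

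On a fixed domain of $j$ objects, $T$ is a propositional Horn expression with at most $mj^k$ ground clauses. Forward chaining therefore finds the least model containing a given set of atoms, or shows that none exists.

### 2.2. The learning model

A membership query (MQ) asks whether an interpretation is positive. An equivalence query (EQ) presents a hypothesis $H$. It is answered by "yes" or by an interpretation on which $H$ and $T$ disagree. Queries are written out explicitly. Time bounds must hold throughout a run, with $n$ the largest number of objects in a counter example received so far.

### 2.3. Products

The objects of the direct product $J\otimes I$ are the pairs of an object of $J$ and an object of $I$. An atom is true in the product if both its projections are true. The next lemma is the usual argument for the preservation of Horn clauses (McKinsey, 1943).

**Lemma 1.** *Let $T\in\mathcal H(P)$ and let $I$ be positive. Every violation in a sub-interpretation of $J\otimes I$ projects to a violation in $J$, and its consequent is an atom.*

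**Proof:** The antecedent is true in both projections. Since $I$ is positive, the consequent is an atom whose second projection is true. The consequent is false in the product, so its first projection is false. □

### 2.4. The propositional update rule

Fix a domain with at most $k$ objects and a list $(s_1,s_2,\dots)$ of negative interpretations on it. A negative $x$ on this domain is *new* if, whenever $s_i\subseteq x$, every ground clause of $T$ falsified by $s_i$ is satisfied by $x$.

To *insert* $x$, find the first $s_i$ such that $s_i\cap x$ is negative and different from $s_i$, and replace it by $s_i\cap x$. If there is no such $s_i$, append $x$.

**Lemma 2** (Angluin, Frazier, & Pitt, 1992). *If $T$ has $M$ ground clauses on the domain, then at most $M(\alpha+1)$ new examples can be inserted successively into an initially empty list.*

**Proof:** We show that for $i<l$, $s_i$ never contains the antecedent of a ground clause falsified by $s_l$.

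Suppose that a new $x$ falsifies $c$ and that $s_i$ contains the antecedent of $c$. Then $s_i\cap x$ falsifies $c$, and $s_i\not\subseteq x$ because $x$ is new. Hence $x$ is used at position $i$ or earlier. The invariant is therefore preserved by appending. It is also preserved by a replacement, since entries only shrink and a clause falsified by $s_l\cap x$ is falsified by $s_l$ or by $x$.

Thus different entries falsify different clauses. There are at most $M$ entries, and each shrinks at most $\alpha$ times. □

The *candidates* of $s$ are the clauses whose antecedent is the conjunction of the atoms of $s$, and whose consequent is False or an atom over the domain of $s$ that is false in $s$. Objects are read as variables. There are at most $\alpha+1$ candidates.

## 3. Some motivating examples

Let $T$ be the clause $e(x,y)e(y,z)e(z,x)\to q(x)$, and let $s=\{e(1,2),e(2,3),e(3,1)\}$. One candidate of $s$ is
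$$e(x,y)e(y,z)e(z,x)\to r(x).$$
To test it on a positive example $I$, we must search for a triangle through an object $v$ with $r(v)$ false. The oracle can do this search. Form $s\otimes I$ and delete all objects $(1,v')$ with $v'\neq v$. The result has no $q$ atoms, so it is negative exactly when the triangle exists.

In general a product may be negative for another reason. Let $T$ be $e(x,y)e(y,z)\to q(x)$, and take
$$s=\{e(1,2),e(2,1)\},\qquad I=\{e(a,b),e(b,c),q(a)\}.$$
There is no homomorphism from $s$ to $I$, but the product contains the negative example $\{e(1a,2b),e(2b,1c)\}$. This example is closer to the antecedent of $T$ than $s$ is, and we can repeat the test with it. We will see that only polynomially many repetitions can occur.

Finally, suppose that $T$ contains $x\neq y\to neq(x,y)$ and that $neq(1,1)$ is false in $s$. Then any two objects $1a,1b$ of the product violate this clause, and the answer to the query is useless. Section 6 shows that no other method gets around this obstacle.

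## 4. Learning under the normal semantics

In this section $T\in\mathcal H^k(P)$. The procedure Extend in Table 1 takes a negative $s$ with at most $k$ objects and a positive $I$ with $n$ objects.

If $g$ maps some of the objects of $J$ to objects of $I$, let $J\otimes_g I$ be the sub-interpretation of $J\otimes I$ obtained by deleting the pairs $(x,v)$ for which $g(x)$ is defined and differs from $v$.

*Table 1.* The procedure Extend$(s,I)$.

> 1. Let $J$ be a critical sub-interpretation of $s$, and let $\pi:J\to s$ be the inclusion.
> 2. If $J\otimes I$ is positive, return $\bot$.
> 3. For each atom $b$ over the domain of $J$ such that $\pi(b)\notin s$:
>    - (A) Ask MQ on $J\otimes_g I$ for every map $g$ from the objects of $b$ to those of $I$ such that $g(b)\notin I$.
>    - (B) If none of these is negative, return $\pi(b)$.
>    - (C) Otherwise find a critical sub-interpretation $J'$ of a negative one, and let $\rho:J'\to J$ be the projection. If $\rho$ is not an isomorphism, replace $J$ by $J'$ and $\pi$ by $\pi\rho$, and go to Step 2.

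**Lemma 3.** *Extend returns an answer after $O(k\alpha^2(n^a+kn))$ membership queries, each with at most $kn$ objects. If it returns $\bot$, there is no homomorphism from $s$ to $I$. Otherwise it returns an atom that is false in $s$ and that every homomorphism from $s$ to $I$ maps to a true atom.*

**Proof:** At all times $J$ is critical, and $\pi$ is a homomorphism that maps violations in $J$ to violations in $s$. This holds after Step 1 and is preserved in Step 3(C) by Lemma 1.

We first check the answers. Let $h:s\to I$ be a homomorphism. The pairs $(x,h\pi(x))$ induce a copy of $J$ in $J\otimes I$. Hence the product is negative and $\bot$ is not returned. If $h\pi(b)\notin I$, this copy lies in $J\otimes_g I$, where $g$ is the restriction of $h\pi$ to the objects of $b$. Hence $\pi(b)$ is not returned in Step 3(B).

Next we show that Step 3 cannot run out of atoms. When it starts, $J\otimes I$ is negative. By Lemma 1, $J$ has a violation whose consequent is an atom $b$. We have $\pi(b)\notin s$, so $b$ is among the atoms to be tried. Suppose that for this $b$ the procedure reaches Step 3(C) and finds an isomorphism $\rho$. Then $\rho^{-1}$ followed by the second projection is a homomorphism from $J$ to $I$ that extends $g$. It maps the antecedent of the violation into $I$ and maps $b$ outside $I$. This is impossible because $I$ is positive.

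Finally we count replacements. A violation in $J'$ projects to a violation in $J$, and $J$ is critical, so $\rho$ is onto. If $\rho$ is not an isomorphism, then either $J'$ has more objects than $J$, or it has equally many objects and fewer atoms. A critical interpretation has at most $k$ objects and $\alpha$ atoms. Therefore $J$ takes at most $k(\alpha+1)$ values, and each costs at most $1+\alpha(n^a+kn)$ queries. □

**Theorem 1.** *There is a procedure Complete which, given an interpretation $s$ with at most $k$ objects and a positive $I$ with $n$ objects, uses MQ and time polynomial in $k$, $|P|$ and $n$, and does one of the following.*

1. *It reports correctly that there is no homomorphism from $s$ to $I$.*
2. *It returns a positive $s^+\supseteq s$ such that every homomorphism from $s$ to $I$ is a homomorphism from $s^+$ to $I$.*

**Proof:** While $s$ is negative, call Extend. If it returns $\bot$, stop with the first outcome. Otherwise add the returned atom to $s$. By Lemma 3 this does not change the set of homomorphisms to $I$. There are at most $\alpha+1$ calls. □

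The learning algorithm is given in Table 2. It does not need to know $k$ or $m$, and it never evaluates a clause.

*Table 2.* The algorithm L: learn $\mathcal H(P)$ using EQ and MQ.

> 1. For each $j$, maintain a list $S_j$ of negative interpretations with domain $\{1,\dots,j\}$, initially empty. Each entry carries some of its candidates, and $H$ is the conjunction of all clauses carried.
> 2. Ask EQ on $H$ until the answer is "yes".
>    - (A) On a negative counter example, find a critical sub-interpretation $x$. Rename its objects $1,\dots,j$ and insert it into $S_j$. The changed or appended entry now carries exactly its candidates.
>    - (B) On a positive counter example $I$, run Complete$(s,I)$ for each entry $s$. If it returns $s^+$, keep only those clauses carried by $s$ whose consequent is an atom of $s^+$.

**Theorem 2.** *Algorithm L learns every $T\in\mathcal H^k(P)$ with $m$ clauses in time $k^{O(k)}\mathrm{poly}(m,|P|,n)$. It makes $O(mk^k\alpha^2)$ equivalence queries, all with hypotheses in $\mathcal H^k(P)$.*

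**Proof:** Suppose that an entry $s$ falsifies a ground clause $c$ of $T$. Any positive $s^+\supseteq s$ contains the antecedent of $c$. If such an $s^+$ exists, the consequent of $c$ is therefore an atom of $s^+$. So Step 2(B) never removes the candidate of $s$ with this consequent.

The interpretation $x$ in Step 2(A) satisfies $H$. If $s\subseteq x$, applying that candidate with the identity substitution shows that $x$ satisfies $c$. Thus $x$ is new. By Lemma 2 the number of negative counter examples is at most
$$\sum_{j\le k}mj^k(\alpha+1)\le 2mk^k(\alpha+1).$$

A positive counter example $I$ falsifies a clause carried by some entry $s$. The falsifying substitution, extended arbitrarily to objects that do not occur in the clause, is a homomorphism from $s$ to $I$. By Theorem 1, Complete returns some $s^+$, and the consequent of the clause is not an atom of $s^+$. Hence the clause is removed.

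Each negative counter example creates at most $\alpha+1$ clauses, and each positive one removes at least one. This bounds the number of equivalence queries. There are at most $2mk^k$ entries, so the time bound follows from Theorem 1. □

## 5. Extensions

### 5.1. Equality as an ordinary predicate

Equality does no harm as long as each clause has at most one positive literal, equalities included. This allows, for example, functional dependencies.

**Corollary 1.** *Horn expressions over $P\cup\{=\}$, with $=$ interpreted as identity, are learnable from EQ and MQ in time $k^{O(k)}\mathrm{poly}(m,|P|,n)$.*

**Proof:** Obtain $T'$ from $T$ by replacing $=$ with a new predicate $E$ and adding the Horn clauses which say that $E$ is a congruence. Run L with target $T'$.

An interpretation satisfies $T'$ exactly when $E$ is a congruence on it and the quotient satisfies $T$. This answers membership queries. For an equivalence query, replace $E$ by $=$ in the hypothesis, and stop if the answer is "yes". Otherwise the counter example, with $E$ interpreted as identity, is a counter example for L. □

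### 5.2. Learning from entailment

Here the examples are ground Horn clauses over $P$, in which distinct constants denote distinct objects. Thus $T\models c$ if $c$ is true in every model of $T$ whose domain is the set of constants of $c$ (a single object, if $c$ has no constants). For $T\in\mathcal H(P)$ this agrees with ordinary entailment. A membership query asks whether $T\models c$. A counter example is a clause entailed by exactly one of $T$ and $H$.

In this model the factor $n^k$ arose from forward chaining with $H$ on a counter example. It disappears if the oracle chooses where to chain.

**Theorem 3.** *Each of $\mathcal H^k(P)$, $\mathcal H^k(P,=)$, and $\mathcal H^k(P)$ under $\models_d$ is learnable from entailment in time $k^{O(k)}\mathrm{poly}(m,|P|,n)$, with hypotheses in the same class.*

**Proof:** As in Khardon (1999, Lemma 11), an interpretation $X$ is negative exactly when $T$ entails the ground form of one of its candidates. Indeed, a violation in $X$ shows that the candidate with the same consequent is entailed. If $X$ is positive, its restriction to the constants of a candidate shows that the candidate is not entailed. So MQ can be simulated in polynomial time.

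Keep the lists of algorithm L, but let each entry carry those candidates whose ground forms are entailed. For $\mathcal H^k(P,=)$, add all inequalities to these clauses. Then $T\models H$. As in Theorem 2, every negative model of $H$ with at most $k$ objects is new. By Lemma 2 it suffices to extract such a model from each counter example $c$.

We have $T\models c$ and $H\not\models c$. Let $N$ be a model of $H$, on the constants of $c$, that falsifies $c$. The learner does not know $N$. Start with the interpretation $X$ on this domain whose atoms are the antecedent of $c$. We enlarge $X$ while keeping $X\subseteq N$, so $X$ always falsifies $c$ and is negative.

Find a critical sub-interpretation $J$ of $X$. Compute the least model $J'\supseteq J$ of $H$ on the domain of $J$. It exists and is contained in the restriction of $N$. The computation uses at most $k^k$ substitutions per clause. If $J'$ is negative, it is the required model. Otherwise $J'\ne J$, and we add its atoms to $X$ and repeat. There are at most $|P|n^a$ repetitions. □

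## 6. A lower bound

We use the randomised form of the Exponential Time Hypothesis (ETH) of Impagliazzo and Paturi (2001). It states that for some $\gamma>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\gamma N})$.

The antecedent of our hard clauses describes a satisfying assignment, encoded by a tuple of field elements, and their consequents name those elements. A learner could try to use the oracle as a search engine by presenting interpretations from which the names have been removed. We prevent this by putting a large arithmetic circuit into the antecedent. If an object takes part in many instances of the circuit, short clauses force its name to be present. The remaining instances are few enough to be listed without the oracle.

### 6.1. A Horn theory of the prime field

Let $p$ be a prime. For each $1\le j\le12$ and each polynomial $F\in\mathbb F_p[x_1,\dots,x_j]$ of degree at most two, take two $j$-ary predicates $[F=0]$ and $[F\ne0]$. Let $I_p$ be their natural interpretation on $\mathbb F_p$. The expression $\Theta_p$ consists of:

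- **(i)** all Horn clauses over these predicates that have at most six literals and are true in $I_p$;
- **(ii)** the clause $\bigwedge_{j\in\mathbb F_p}[x-j\neq0](x)\to\text{False}$;
- **(iii)** the clause $x\neq y\to[x-y\ne0](x,y)$.

Only (iii) contains an inequality, since $[F\neq0]$ is just a predicate name. Clearly $I_p\models\Theta_p$. Up to renaming there are $p^{O(1)}$ clauses, each with at most 72 variables, and they can be listed in time $p^{O(1)}$.

Fix a model $X$ of $\Theta_p$ with $|X|$ objects, and regard its objects as indeterminates. For a polynomial $F$ of degree at most two in at most twelve objects, write $F\approx0$ if the atom $[F=0]$ is true in $X$. Write $F\mathrel{\#}0$ if the atom $[F\neq0]$ is true. By (i), it does not matter which atom is used to express $F$. It is possible that neither statement holds. We write $F\approx G$ for $F-G\approx0$.

Two facts will be used constantly.

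- By (i), an implication between such statements holds in $X$ if it has at most five premises and is valid in $\mathbb F_p$.
- By (iii), distinct objects satisfy $x-y\mathrel{\#}0$. Hence for objects, $x\approx y$ holds only when $x=y$.

An object $u$ is *named* if $u\approx j$ for some $j\in\mathbb F_p$.

A *term* is a polynomial of degree at most two in at most six objects. By the first fact, $\approx$ is an equivalence relation on terms. The *value* of a term is its equivalence class.

### 6.2. A sum-product inequality

We write $\mathrm{Ent}$ for Shannon entropy in bits and $\mathrm{Inf}$ for mutual information. For a random term, these refer to its value. Whenever we say that some terms determine another, we mean their values, and the claim is an instance of the first fact above. For example, $U-V$ and $V-W$ determine $U-W$ by an implication with two premises.

We use submodularity in the following form. If each of $Y_1,Y_2$ determines $Z_1$, and together they determine $Z_2$, then
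$$\mathrm{Ent}(Z_1)+\mathrm{Ent}(Z_2)\le\mathrm{Ent}(Y_1)+\mathrm{Ent}(Y_2).$$

For random terms $U,V$, take independent copies and define
$$\delta(U,V)=\mathrm{Ent}(U-V)-\mathrm{Ent}(U)=\mathrm{Inf}(V:U-V)\ge0 .$$

The next lemma contains inequalities of Ruzsa (2009) and of Kaimanovich and Vershik (1983). We repeat their proofs because $X$ need not be a group.

**Lemma 4.** *The following hold whenever all the expressions involved are terms.*

(a) *If $V$ is independent of $(U,W)$, then*
$$\mathrm{Ent}(U-W)+\mathrm{Ent}(V)\le\mathrm{Ent}(U-V)+\mathrm{Ent}(V-W).$$
*In particular, $\delta(U,W)\le\delta(U,V)+\delta(V,W)$.*

(b) *If $U,V,W$ are independent, then*
$$\mathrm{Ent}(U+V+W)+\mathrm{Ent}(V)\le\mathrm{Ent}(U+V)+\mathrm{Ent}(V+W).$$

(c) *For a fixed term $\xi$, $\delta(\xi U,\xi V)\le\delta(U,V)$.*

**Proof:** For (a), apply submodularity to $(U-V,V-W)$ and $(U,W)$. Each determines $U-W$, and together they determine $(U,V,W)$. For (b), apply it to $(U+V,W)$ and $(U,V+W)$, each of which determines $U+V+W$. For (c), $V$ determines $\xi V$ and $U-V$ determines $\xi U-\xi V$, so the mutual information cannot increase. □

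The next proof uses a device from the combinatorial sum-product theorem (Bourgain, Katz, & Tao, 2004; Glibichuk & Konyagin, 2007): move in steps of 1 until leaving the set of ratios of differences. For entropic sum-product inequalities in actual fields see Máthé and O'Regan (2023) and Gavalakis, Goh, and Kontoyiannis (2026). Here the presence of an unnamed object replaces the usual assumption that the set is much smaller than the field.

**Lemma 5.** *Let $u$ be unnamed and let $e\geq1$. Let $B,C$ be random objects, and let $B'$ be a copy of $B$ independent of $(B,C)$. Suppose that*
$$\mathrm{Ent}(B'-F)\le\mathrm{Ent}(B)+e\quad\text{for each }F\in\{B,\ C,\ uB,\ BC\},$$
$$\mathrm{Ent}(B'-C)\le\mathrm{Ent}(C)+e,\qquad \mathrm{Inf}(B:C)\le e.$$
*Then $\mathrm{Ent}(B)\le41e$.*

**Proof:** For a fixed $\xi$ of degree at most one in at most two objects, put $g(\xi)=\delta(B,\xi B)$. By assumption, $g(1)\le e$ and $g(u)\le e$.

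*Differences.* If $\xi$ and $\eta$ each involve at most one object, then
$$g(\xi-\eta)\le g(\xi)+g(\eta)+2e. \tag{1}$$
To see this, let $B''$ be a further independent copy of $B$. Lemma 4(a), with $U=\eta B$, $V=B''$ and $W=\xi B-B'$, gives
$$g(\xi-\eta)\le g(\eta)+\mathrm{Ent}(B''+B'-\xi B)-\mathrm{Ent}(B).$$
Two applications of Lemma 4(b) give
$$\mathrm{Ent}(B''+B'-\xi B)\le\mathrm{Ent}(B''+B')+g(\xi),$$
$$\mathrm{Ent}(B''+B')\le\mathrm{Ent}(B''-B+B')\le\mathrm{Ent}(B)+2e.$$
These inequalities imply (1).

*Quotients.* If $\mu\mathrel{\#}0$ and $\mu\xi\approx\nu$, then
$$g(\xi)\le g(\mu)+g(\nu). \tag{2}$$
Indeed, $B'-\xi B$ and $\mu B'-\nu B$ determine each other, and so do $B$ and $\mu B$. Hence
$$g(\xi)=\delta(\mu B,\nu B)\le\delta(\mu B,B)+\delta(B,\nu B)=g(\mu)+g(\nu).$$

*Objects with small $g$.* Let $B_v$ have the distribution of $B$ given $C=v$. By Lemma 4(a) and (c),
$$g(v)\le\delta(B,vB_v)+\delta(vB_v,vB)\le\delta(B,vB_v)+\delta(B_v,B).$$
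Average over $v$. The first summand becomes $\mathrm{Ent}(B'-BC\mid C)-\mathrm{Ent}(B)\le e$. The second becomes $\mathrm{Ent}(B-B'\mid C)-\mathrm{Ent}(B\mid C)\le2e$. By Markov's inequality, the event $g(C)\le6e$ has probability at least $1/2$.

Let $Z$ be the indicator of this event, and let $W$ have the distribution of $C$ given $Z=1$. We have
$$\mathrm{Ent}(B'-C\mid Z)-\mathrm{Ent}(B)\le e,\qquad \mathrm{Ent}(B'-C\mid Z)-\mathrm{Ent}(C\mid Z)\le e+1\le2e.$$
Each left side is an average, over the values of $Z$, of non-negative values of $\delta$. Therefore
$$\delta(B,W)\le2e,\qquad\delta(W,B)\le4e. \tag{3}$$

*Leaving the ratios.* Say that $j\in\{0,\dots,p-1\}$ is *reached* if there are $w_1,\dots,w_4$ in the support of $W$ with $w_3\ne w_4$ and
$$w_1-w_2\approx(u-j)(w_3-w_4).$$
In this case $w_1\ne w_2$, for otherwise $u\approx j$. So $w_1-w_2\mathrel{\#}0$, which implies $u-j\mathrel{\#}0$. By clause (ii), some $j$ is not reached. Take the least one and put $\xi=u-j$.

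If $j=0$ then $g(\xi)\le e$. Otherwise $j-1$ is reached. By (1), $g(w-w')\le14e$ for all $w,w'$ in the support of $W$. By (2), $g(u-j+1)\le28e$, and by (1) again, $g(\xi)\le31e$.

Let $W'$ be an independent copy of $W$. Since $j$ is not reached, $w_1-\xi w_3\approx w_2-\xi w_4$ forces $w_3=w_4$, and hence $w_1=w_2$, for objects in the support. So the value of $W-\xi W'$ identifies the pair $(W,W')$. Using (3),
$$\mathrm{Ent}(W)=\delta(W,\xi W)\le\delta(W,B)+g(\xi)+\delta(\xi B,\xi W)\le4e+31e+2e=37e.$$
Finally, taking $W$ independent of $B$,
$$\mathrm{Ent}(B)\le\mathrm{Ent}(W-B)=\mathrm{Ent}(W)+\delta(W,B)\le41e.\qquad\square$$

The *total correlation* of a tuple of random variables is the sum of their entropies minus their joint entropy. It does not increase when the variables are replaced by functions of disjoint groups of them. We now remove the independence assumption by taking a conditionally independent copy, as in the entropic Balog–Szemerédi–Gowers lemma (Tao, 2010).

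**Lemma 6.** *There is an absolute constant $\lambda<1$ with the following property. Let $u$ be unnamed. Let $A,B,C$ be random objects whose entropies have mean $h$ and whose total correlation is $\tau$. Let $M$ be the largest entropy among*
$$A+B,\qquad A+C,\qquad A+uB,\qquad A+BC.$$
*Then $h\le\lambda M+2\tau+1$.*

**Proof:** We have $M\ge\mathrm{Ent}(A+B)\ge\mathrm{Ent}(A\mid B)\ge\mathrm{Ent}(A)-\tau$. In the same way $M\geq\mathrm{Ent}(B)-\tau$ and $M\geq\mathrm{Ent}(C)-\tau$. Put
$$\Delta=M+2\tau+1-h.$$
Then $\Delta\ge\tau+1$ and $M\le h+\Delta$. Each of the three entropies is at most $h+\Delta$, and therefore at least $h-2\Delta$.

Given $A$, draw $B'$ from the conditional distribution of $B$, independently of $(B,C)$. Then
$$\mathrm{Ent}(A\mid B,C,B')\ge\mathrm{Ent}(A)-\mathrm{Inf}(A:B,C)-\mathrm{Inf}(A:B')\ge h-4\Delta.$$
Let $F\in\{B,C,uB,BC\}$. Each of $(A+F,A+B')$ and $(B,C,B')$ determines $B'-F$, and together they determine $(A,B,C,B')$. Submodularity gives
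$$\mathrm{Ent}(B'-F)\le2M-\mathrm{Ent}(A\mid B,C,B')\le h+6\Delta.$$
Also, $\mathrm{Ent}(B\mid A)$ and $\mathrm{Ent}(C\mid A)$ are at least $h-3\Delta$, and $\mathrm{Inf}(B:C\mid A)\le\Delta$.

Now condition on $A=v$. Under this conditioning, consider the four quantities $\mathrm{Ent}(B'-F)-\mathrm{Ent}(B)$, together with $\mathrm{Ent}(B'-C)-\mathrm{Ent}(C)$ and $\mathrm{Inf}(B:C)$. All six are non-negative. Let $e_v$ be their sum plus 1. The mean of $e_v$ is at most $5\cdot9\Delta+\Delta+1\le47\Delta$.

Apply Lemma 5 for each $v$ and average. This gives
$$h-3\Delta\le\mathrm{Ent}(B\mid A)\le41\cdot47\Delta.$$
Thus $h\le1930\Delta$, and the lemma holds with $\lambda=1930/1931$. □

### 6.3. Counting instances of a circuit

Let $\mathcal F_0=\{y_1,\dots,y_r\}\subseteq\mathbb Z[y_1,\dots,y_r]$. Obtain $\mathcal F_{i+1}$ by adding to $\mathcal F_i$ all sums and products of two of its members.

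The conjunction $\Gamma_{r,t}$ has a variable $z_f$ for each $f\in\mathcal F_{2t}$, where $z_{y_i}$ is written $y_i$. Its atoms are $[z_f-z_{f'}-z_{f''}=0]$ whenever $f=f'+f''$, and $[z_f-z_{f'}z_{f''}=0]$ whenever $f=f'f''$.

An $r$-tuple of objects is *$t$-evaluable* if substituting it for $y_1,\dots,y_r$ extends to a substitution that satisfies $\Gamma_{r,t}$ in $X$. This extension is unique, since distinct objects have distinct values, and it can be sought one variable at a time. Sub-tuples and permutations of a $t$-evaluable tuple are $t$-evaluable.

In the next proof, the iteration along a ternary tree follows Barak, Impagliazzo, and Wigderson (2006). Conditioning on a few coordinates to reduce correlation is also a known technique (see, e.g., Raghavendra & Tan, 2012).

**Lemma 7.** *For every $\varepsilon>0$ there are positive integers $t$ and $K$ such that the following holds for all $p$, $r$ and $X\models\Theta_p$. If $u$ is unnamed, there are at most $2^{tr}|X|^{K+\varepsilon r}$ tuples $(v_1,\dots,v_r)$ for which $(u,v_1,\dots,v_r)$ is $t$-evaluable.*

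**Proof:** Choose $t$ with $\lambda^t\le\varepsilon/2$. Put $b=3^t$, $q=\lceil4tb/\varepsilon\rceil$ and $K=qb$.

First let $Y_1,\dots,Y_b$ be any random objects such that $(u,Y_1,\dots,Y_b)$ is always $t$-evaluable, and let $\tau$ be their total correlation. Place them at the leaves of a complete ternary tree. At a node whose children hold $A,B,C$, choose the expression of largest entropy among the four in Lemma 6. Place there the object $z_f$ that has this value in the extension of the tuple. At height $i$ we have $f\in\mathcal F_{2i}$, so this object exists.

The object at a node is a function of the leaves below it, so the children of any node have total correlation at most $\tau$. The root has entropy at most $\log|X|$. Averaging Lemma 6 over each level gives
$$\frac1b\sum_{i=1}^b\mathrm{Ent}(Y_i)\le\lambda^t\log|X|+t(2\tau+1). \tag{4}$$

Now let $(Y_1,\dots,Y_r)$ be uniform on the tuples being counted. We may assume that there is such a tuple and that $r\ge K$. Order the coordinates greedily, so that each
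$$h_i=\mathrm{Ent}(Y_i\mid Y_1,\dots,Y_{i-1})$$
is as large as possible. Then $\log|X|\ge h_1\ge h_2\ge\dots\ge0$. Divide the first $K$ coordinates into $q$ consecutive blocks of length $b$. Some block $i+1,\dots,i+b$ satisfies $h_{i+1}-h_{i+b}\le(\log|X|)/q$.

For $l$ in this block, the greedy choice gives
$$h_l\le\mathrm{Ent}(Y_l\mid Y_1,\dots,Y_i)\le h_{i+1}.$$
By the chain rule, the total correlation of the block given $Y_1,\dots,Y_i$ is therefore at most $(b\log|X|)/q$ on average. Apply (4) for each value of $(Y_1,\dots,Y_i)$ and average. We obtain
$$h_K\le h_{i+b}\le(\lambda^t+2tb/q)\log|X|+t\le\varepsilon\log|X|+t.$$
The logarithm of the number of tuples is $\sum_ih_i$, which is at most $K\log|X|+r(\varepsilon\log|X|+t)$. □

**Corollary 2.** *Fix $\varepsilon$, the corresponding $t$ and $K$, and $r\ge K/\varepsilon$. Given $X\models\Theta_p$, the $t$-evaluable $r$-tuples that have an unnamed entry can be listed in time $O(|X|^{2\varepsilon r}(p|X|)^{c_0})$, where $c_0$ is an absolute constant.*

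**Proof:** Choose the unnamed entry and its position. Add the other entries one at a time, trying all objects and keeping only $t$-evaluable tuples. By Lemma 7, $O(|X|^{2\varepsilon r})$ tuples are kept at each stage. □

### 6.4. The reduction

**Theorem 4.** *Assume the randomised ETH, and let $\kappa$ be any function and $c$ any constant. For signatures of arity at most 12, neither of the following tasks can be performed with EQ and MQ in time $\kappa(k)(m+|P|+n)^c$.*

1. *Learning $\mathcal H^k(P,=)$ with hypotheses in $\mathcal H^{\kappa(k)}(P,=)$. This holds even if the only clause of the target that contains an inequality is $x\ne y\to neq(x,y)$, for a predicate $neq\in P$.*
2. *Learning $\mathcal H^k(P)$ under $\models_d$, with arbitrary hypotheses in $\mathcal H(P)$ under $\models_d$.*

**Proof:** Suppose that a learner for the first task exists. Fix $\varepsilon>0$, take $t$ and $K$ from Lemma 7, and fix an integer $r\ge\max(3,K/\varepsilon)$. We describe a randomised search for a satisfying assignment of a satisfiable 3-CNF formula $\varphi$ with $N$ variables, where $N$ is large.

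*Encoding the formula.* Divide the variables into $r$ blocks of size at most $\lceil N/r\rceil$. We first isolate one assignment, in the manner of Valiant and Vazirani (1986). For each block, choose $\ell$ uniformly from $\{1,\dots,N+1\}$, and retain each assignment to the block independently with probability $2^{-\ell}$.

For any non-empty set of assignments to a block, some $\ell$ makes the expected number retained lie in $(1/4,1/2]$. For that $\ell$, exactly one is retained with probability at least $1/8$. Apply this block by block to the assignments that occur in a satisfying extension of the earlier choices. With probability at least $(8N+8)^{-r}$, exactly one satisfying assignment of $\varphi$ has all its blocks retained.

Take a prime $p$ between $2^{\lceil N/r\rceil}$ and $2^{\lceil N/r\rceil+1}$. Encode an assignment to a block by its binary value plus a uniformly random shift in $\mathbb F_p$, chosen independently for each block. For $i<j<l$, let $R_{ijl}\subseteq\mathbb F_p^3$ contain the triples of codes of retained assignments that satisfy all clauses of $\varphi$ lying within blocks $i,j,l$.

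When isolation succeeds, a unique $\sigma\in\mathbb F_p^r$ satisfies all these relations, and $\sigma$ is uniformly distributed. The set $\mathcal F_{2t}$ does not depend on $N$, and its members are distinct modulo large $p$. By the Schwartz–Zippel bound, the values $f(\sigma)$ for $f\in\mathcal F_{2t}$ are pairwise distinct with probability $1-O(1/p)$. Assume from now on that both events occur.

*The target.* Add the $R_{ijl}$ to the signature, and let $I$ be $I_p$ with these relations. The target $T$ consists of $\Theta_p$ and the following clauses.

**(iv)** For all $i<j<l$ and all $(v_1,v_2,v_3)\in\mathbb F_p^3\setminus R_{ijl}$:
$$R_{ijl}(x_1,x_2,x_3)\wedge[x_1-v_1=0]\wedge[x_2-v_2=0]\wedge[x_3-v_3=0]\to\text{False}.$$

**(v)** For $1\le h\le r$:
$$\Gamma_{r,t}\wedge\bigwedge_{i<j<l}R_{ijl}(y_i,y_j,y_l)\to[y_h-\sigma_h=0].$$

Then $I\models T$, and $T$ has the form required in the theorem. The number $k$ of variables does not depend on $N$. For large $N$, both $m$ and $|P|$ are bounded by an absolute power of $p$. We know all of $T$ except the consequents in (v). We run the learner and answer its queries without this information.

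*Membership queries.* Given $X$, test (i)–(iv) by enumeration, and answer "negative" if one of them fails. Otherwise, consider a substitution that satisfies the antecedent of (v).

If some $y_h$ is bound to an unnamed object, then (v) is violated, whatever $\sigma$ is. If all the $y_h$ are bound to named objects, then by (iv) their names satisfy all the relations $R_{ijl}$. The names are then $\sigma_1,\dots,\sigma_r$, and all the consequents in (v) hold.

So $X$ is negative exactly when some $t$-evaluable $r$-tuple with an unnamed entry satisfies all the $R_{ijl}$ in $X$. Corollary 2 decides this.

*Equivalence queries.* Let $G$ be the interpretation whose objects are the variables of (v) and whose atoms are its antecedent. The map $z_f\mapsto f(\sigma)$ is a 1-1 homomorphism from $G$ to $I$.

Given $H$, use forward chaining to seek the least model $G^+\supseteq G$ of $H$ on the domain of $G$. Each clause of $H$ has a number of ground instances on this domain that is bounded independently of $N$. There are three cases.

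- There is no such model. Then the restriction of $I$ to the image of $G$ falsifies $H$, and so does $I$. Return $I$ as a positive counter example.
- $G^+$ exists and is negative, which we test as above. Return it as a negative counter example.
- $G^+$ exists and is positive. By (v), each object $y_h$ has the name $\sigma_h$ in $G^+$, and by (i) it has no other name. Read off $\sigma$ and stop.

We treat the learner's final output as one more equivalence query. No counter example exists for it, so the third case eventually occurs.

*Running time.* For large $N$, every counter example has at most $p$ objects. The learner therefore runs for at most $p^{c_1}$ steps, where $c_1$ depends only on $c$. This also bounds the number and size of its queries. By Corollary 2, and since $1/r\le\varepsilon$, the whole simulation takes time
$$O\big(p^{c_2(1+2\varepsilon r)}\big)=O\big(2^{3c_2\varepsilon N}\big),$$
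where $c_2$ also depends only on $c$.

For an arbitrary formula, cut the simulation off at this bound and repeat it $O((8N+8)^r)$ times. Accept only if a satisfying assignment is found and verified. This decides 3-SAT with bounded one-sided error. Since $\varepsilon$ was arbitrary, it contradicts the randomised ETH.

*Unique substitutions.* For the second task, replace $T$ by the equivalent expression under $\models_d$ from Section 2.1. This multiplies $m$ by at most the constant $k^k$. A hypothesis clause with more variables than $G$ has objects has no ground instances on $G$, and every other clause has boundedly many. The same simulation therefore applies. □

Theorems 3 and 4 together give the separation of the two learning models.

**Corollary 3.** *Under the randomised ETH, Horn expressions with the unique substitution semantics have a proper FPT learner from entailment but none from interpretations.*

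## 7. Concluding remarks

We have shown that function-free Horn expressions can be learned without paying the cost of evaluating them. Direct products let the learner pass its matching problems to the membership oracle. A single two-variable clause that is not preserved by products makes proper FPT learning from interpretations impossible, under the randomised ETH. Thus the unique substitution semantics, which has the better query bounds in Khardon's analysis, is the harder one computationally.

The results have some limits. Algorithm L asks more membership queries than the earlier algorithms, and these have up to $kn$ objects, so it suits a mechanical oracle better than a human one. We have not tried to improve the factor $k^{O(k)}$.

Theorem 4 concerns learners whose hypotheses are Horn expressions of the stated kinds. It excludes every fixed exponent, but does not show that the exponent must grow linearly with $k$. Its signatures grow with the instance, which is necessary: if $P$ and $k$ are both fixed, one can query all interpretations with at most $k$ objects. The arity 12 was chosen for convenience, and we do not know whether binary predicates suffice.
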